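\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Short Proof that Compressible Strings and Sequences\\
Can Be Time-Bounded Incompressible}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We simplify the proof of a theorem of Daylight, Koolen, and Vit\'anyi.
For each total recursive time bound $t$ we obtain $2^{\aleph_0}$ binary
sequences, $\aleph_0$ of them recursive, whose prefixes of every length
$n\geq1$ have, given $n$, Kolmogorov complexity at most
$\frac12\log n+O(1)$ and $t$-bounded complexity at least
$\frac14n-\log n$. The sequences are concatenations of independently
chosen blocks, and one count replaces the original inductive construction
of a tree. The original upper bound $\log n$ follows for all large $n$;
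we show that the printed claim ``for every $n$'' cannot hold. We also
prove the two finite parts of the theorem. For large $n$, a constant
fraction of the logarithmically compressible $n$-bit strings is
incompressible in time $t$, and, if the universal machine can pad a
string in linear time, a constant fraction is compressible in linear time.
\end{abstract}

\section{Introduction}

A string may have a very short description and yet have no short
description that can be decoded quickly. The Kolmogorov complexity
$C(x|n)$ of an $n$-bit string $x$ is the least length of a program from
which a fixed universal machine, given $n$, prints $x$. If only programs
that finish within $t(n)$ steps are admitted, one gets the time-bounded
complexity $C^t(x|n)$. This note concerns strings and infinite sequences
for which the first quantity is logarithmic and the second is linear.
Background can be found in \cite{LV}.

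\subsection{Related Work}

The subject goes back to Barzdins's lemma \cite{Ba}. The characteristic
sequence $\chi$ of any recursively enumerable set has
$C(\chi_{1:n}|n)\leq\log n+O(1)$, and for one such set
$C^t(\chi_{1:n}|n)=\Omega(n)$ for every total recursive $t$, with a
constant depending on $t$. Daylight, Koolen, and Vit\'anyi \cite{DKV}
fixed $t$ first. They obtained the absolute constant $\frac14$,
uncountably many sequences, and infinitely many recursive ones. They also
counted the finite strings with such a gap, by an argument that they note
is close to that of \cite[Theorem 3.2]{AFMV}.

Most of the work in \cite{DKV} is in the construction of the sequences.
It grows a tree level by level, keeping track of forbidden prefixes,
candidate extensions, and selected extensions. An induction shows that
the construction never gets stuck. Finally, the length of the first level
is tuned to the description length of the construction itself.

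Recursive sequences of high time-bounded complexity can also be obtained
by diagonalizing against a martingale or a weighted sum of tests; see
Schnorr \cite{Sc} and Ko \cite{Ko}. That method can give better lower
bounds. It too is inductive: each bit depends on the earlier ones and is
chosen to keep a sum of weights small.

\subsection{Present Results}

We prove the main theorem of \cite{DKV} in the following form.

\begin{theorem}\label{main}
Fix a total recursive function $t$ and positive integers $k_0,k_1$. Let
$A_n$ be the set of $n$-bit strings $x$ with $C(x|n)\leq k_0\log n$.

{\rm (i)} For all large $n$, at least a positive constant fraction of the
$x\in A_n$ have $C^t(x|n)\geq n-k_1$ {\rm (Lemma~\ref{hard})}.

{\rm (ii)} Suppose that the universal machine pads in linear time, as
in~\eqref{pad} below, and that $t(n)\geq an$ with $a$ the constant given
there. For all large $n$, at least a positive constant fraction of the
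$x\in A_n$ have $C^t(x|n)\leq k_0\log n$ {\rm (Lemma~\ref{easy})}.

{\rm (iii)} There are a constant $c$ and $2^{\aleph_0}$ infinite binary
sequences $\omega$ such that, for every $n\geq1$,
\[
C^t(\omega_{1:n}|n)\geq\tfrac14n-\log n
\quad\text{and}\quad
C(\omega_{1:n}|n)\leq\tfrac12\log n+c.
\]
In particular, $C(\omega_{1:n}|n)\leq\log n$ for $n\geq4^c$. Of these
sequences, $\aleph_0$ are recursive and so have
$C(\omega_{1:n}|n)=O(1)$ {\rm (Lemma~\ref{infinite})}.
\end{theorem}

This wording makes explicit what \cite{DKV} leaves implicit in items (i)
and (ii). The lemmas proving them there are stated for large $n$, and
linear-time padding is used in the proof of (ii).

Item (iii) is printed in \cite{DKV} with $C(\omega_{1:n}|n)\leq\log n$
for \emph{every} $n$. Read literally, that statement is false for every
universal machine. Let $t(64)$ exceed the running times of all programs
of length at most $6$ that halt given $64$. Then
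$C(\omega_{1:64}|64)\leq6$ forces $C^t(\omega_{1:64}|64)\leq6$, whereas
the lower bound demands $10$. The same argument works at any length
$n\geq64$, so a threshold depending on $t$ is unavoidable. The proof in
\cite{DKV} also gives the upper bound only from such a threshold on.

The simplification lies in item (iii). To make a prefix of $\omega$
differ from every string on a list, we make it differ from all of them
\emph{inside one fixed interval of positions}. Different lists get
disjoint intervals, so no choice affects any other. The sequences can
then be written down in one formula, with no tree, induction, or weights.

The doubling scale and the count of programs over a range of lengths are
taken from \cite{DKV}. Diagonalizing interval by interval is an old
device, familiar from proofs of Barzdins's lemma \cite[Chapter 7]{LV} and
from constructions of deep sequences such as \cite{Mo}. Our observation
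is that independent intervals suffice for all of item (iii), with no loss
in the bounds. For items (i) and (ii) we give the arguments of \cite{DKV}
in condensed form. No cited result is needed beyond the basic facts of
Section~\ref{prelim}. Strings are treated in Section~\ref{finite} and
sequences in Section~\ref{sequences}.

\section{Preliminaries}\label{prelim}

Strings are binary, $|x|$ is the length of $x$, and $x_{i:j}$ consists of
bits $i$ through $j$ of $x$, counting from $1$. Logarithms are to base
$2$. Fix a universal machine $U$. Then $C(x|n)$ is the least $|p|$ with
$U(p,n)=x$, and $C^t(x|n)$ is the least $|p|$ with $U(p,n)=x$ in at most
$t(|x|)$ steps, or $\infty$ if there is no such $p$. We use three basic
facts.

\begin{description}
\item[Counting.] For an integer $k\geq0$ there are $2^k-1$ programs
shorter than $k$. So, for each $n$, at most $2^k-1$ strings have
$C(x|n)<k$, and likewise for $C^t$.

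\item[Decidability.] For total recursive $t$, the relation $C^t(x|n)<k$
is decidable: run each program shorter than $k$ for $t(|x|)$ steps.

\item[Invariance.] For every partial recursive $f$ there is an integer
$c_f\geq0$ such that $C(f(p,n)|n)\leq|p|+c_f$ whenever $f(p,n)$ is
defined. This is the usual optimality requirement on $U$.
\end{description}

For item (ii) alone we assume that $U$ \emph{pads in linear time}: there
are positive integers $a,d$ such that, for every time bound with
$t(n)\geq an$,
\begin{equation}\label{pad}
C^t(0^{n-|p|}p\,|\,n)\leq|p|+d\qquad\text{whenever }|p|<n.
\end{equation}
This holds if $U$ runs the obvious padding program with a constant-factor
slowdown. Some such assumption is necessary, since item (ii) fails for a
universal machine that, given $n$, first idles for $n^2$ steps.

\section{Finite Strings}\label{finite}

Let $t,k_0,k_1,A_n$ be as in Theorem~\ref{main}, and put
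$k=\lfloor k_0\log n\rfloor$. By counting, $A_n$ has fewer than $2^{k+1}$
members. So any $2^{k-c}$ of them, with $c$ constant, make up at least the
constant fraction $2^{-c-1}$.

\begin{lemma}\label{hard}
There is a constant $c$ such that, for all large $n$, at least $2^{k-c}$
strings $x\in A_n$ have $C^t(x|n)\geq n-1\geq n-k_1$.
\end{lemma}

\begin{proof}
More than $2^{n-1}$ strings of length $n$ have $C^t(x|n)\geq n-1$, and
their lexicographic list can be computed from $n$. Let $f(p,n)$ be entry
number $p$ of this list, reading $p$ as a binary numeral and counting
from $0$. Put $c=c_f$. Once $c<k<n$, the $2^{k-c}$ strings $p$ of length
$k-c$ give distinct entries, and these lie in $A_n$ by invariance.
\end{proof}

\begin{lemma}\label{easy}
Assume \eqref{pad} and $t(n)\geq an$. For all large $n$, at least
$2^{k-d}$ strings $x\in A_n$ have $C^t(x|n)\leq k_0\log n$.
\end{lemma}

\begin{proof}
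Once $d<k<n$, the strings $x=0^{n-|p|}p$ with $|p|=k-d$ satisfy
$C(x|n)\leq C^t(x|n)\leq k$.
\end{proof}

\section{From Finite Strings to Infinite Sequences}\label{sequences}

\begin{lemma}\label{infinite}
For each total recursive $t$ there are a constant $c$ and $2^{\aleph_0}$
sequences $\omega$, $\aleph_0$ of them recursive, with
$C^t(\omega_{1:n}|n)\geq\frac14n-\log n$ and
$C(\omega_{1:n}|n)\leq\frac12\log n+c$ for every $n\geq1$.
\end{lemma}

\begin{proof}
For $m=1,2,4,8,\ldots$, list all strings $x$ whose length $n$ satisfies
$2m\leq n<4m$ and for which $C^t(x|n)<m-\log(2m)$. There are $2m$ such
lengths, and $m-\log(2m)$ is a nonnegative integer, so the list has at
most
\[
2m\bigl(2^{m-\log(2m)}-1\bigr)=2^m-2m\leq2^m-2
\]
entries. Hence at least two $m$-bit strings differ from $x_{m+1:2m}$ for
every listed $x$. Call the lexicographically first two $z_m(0)$ and
$z_m(1)$. By decidability, they can be computed from $m$.

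Fix a bit $b$ with $C^t(b|1)\geq1$, which exists by counting. For any
infinite binary sequence $\alpha=\alpha_0\alpha_1\ldots$ put
\begin{equation}\label{omega}
\omega=b\;z_1(\alpha_0)\,z_2(\alpha_0)\;z_4(\alpha_1)\,z_8(\alpha_1)\;
z_{16}(\alpha_2)\,z_{32}(\alpha_2)\cdots.
\end{equation}
Each bit of $\alpha$ is used twice, and the block of length $m$ fills
positions $m+1$ through $2m$.

The lower bound at $n=1$ holds by the choice of $b$. For $n\geq2$, take
the power of two $m$ with $2m\leq n<4m$. The string $\omega_{1:n}$ has
$z_m(0)$ or $z_m(1)$ in positions $m+1$ through $2m$, so it is not on the
list for $m$. Therefore
\[
C^t(\omega_{1:n}|n)\geq m-\log(2m)\geq\tfrac14n-\log n.
\]

For the upper bound, note that $\alpha_j$ affects only positions beyond
$4^j$. So one algorithm computes $\omega_{1:n}$ from $n$ and the first
$\lfloor\frac12\log n\rfloor+1$ bits of $\alpha$. Invariance gives
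$C(\omega_{1:n}|n)\leq\frac12\log n+c$, with $c$ independent of $n$ and
$\alpha$.

Distinct $\alpha$ give distinct $\omega$, and a recursive $\alpha$ gives
a recursive $\omega$. This yields $2^{\aleph_0}$ sequences, of which
$\aleph_0$ are recursive.
\end{proof}

Theorem~\ref{main} is now proved. Using the bits of $\alpha$ more often
lowers the upper bound further.

\begin{corollary}
In Lemma~\ref{infinite}, $\frac12\log n$ may be replaced by $h(n)$ for
any unbounded nondecreasing total recursive $h:\mathbb N\to\mathbb N$.
\end{corollary}

\begin{proof}
In \eqref{omega}, take $z_m(\alpha_{h(m)})$ as the block of length $m$.
The lower bound holds for every choice of blocks, and $\omega_{1:n}$ is
computable from $n$ and $\alpha_0\ldots\alpha_{h(n)}$. Infinitely many
bits of $\alpha$ are still used, so both cardinalities are unchanged.
\end{proof}

\section{Conclusions}

The infinite part of the theorem of Daylight, Koolen, and Vit\'anyi
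follows from the fact that a list of at most $2^m-2$ strings misses two
patterns in a given interval of $m$ positions. The proof also explains
the bound $\frac14n-\log n$. A prefix of length $n\geq2$ contains a
complete block longer than $\frac14n$, and the term $\log n$ pays for the
at most $n$ prefix lengths that this block must serve.

\end{document}
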